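# Likelihood ratio tests in tournaments scheduled from the standings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood ratio tests in the Bradley–Terry model when $n$ players play $T$ rounds, each paired from the current standings with ties broken at random. We assume $T\to\infty$, however slowly, and $T\le n^{1-\eta}$ for some $\eta>0$. Null limits are taken at equal merits. For every such schedule, the likelihood ratio statistic for equality of all merits, divided by $n$, lies asymptotically between the Bessel ratios $I_1(2)/I_0(2)\approx0.698$ and $\kappa=J_1(2)/J_0(2)\approx2.576$. Both bounds are attained, the upper one by the Swiss system. We give a necessary and sufficient condition on the schedule for the classical first-order limits to hold. In the Swiss system, the statistic for equality of a fixed number $r$ of merits converges to $(1+\kappa^2)\chi^2_{r-1}$, so a nominal 5% comparison of two players rejects about 48% of the time. When also $T/\sqrt n\to\infty$, we prove a central limit theorem that calibrates the global test in the Swiss system. Against Gaussian merits, the calibrated test attains the optimal detection scale. This scale, measured by the variance of the merits, is $n^{1/4}$ times larger than under random pairing.

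## 1 Introduction

In the Bradley–Terry model [Bradley and Terry (1952)], each of $n$ players has a merit $\beta_i$, and

$$\operatorname{logit}\mathbb P(i\text{ beats }j)=\beta_i-\beta_j. \tag{1}$$

The model is fitted to sports results and to comparative judgements in educational assessment. A basic question is whether the merits differ at all, or whether a given $r$ of them do. Write $\Lambda_r$ for twice the log-likelihood ratio for $H_0:\beta_1=\cdots=\beta_r$.

Yan, Li, Xu, Yang and Zhu (2023) extended the theorem of Wilks (1938) to this problem. If all pairs meet and the merits are not too spread out, then $\Lambda_r$ converges to $\chi^2_{r-1}$ for fixed $r$, and $(\Lambda_r-r)/\sqrt{2r}$ is asymptotically standard normal when $r$ grows fast enough. They asked what happens when most pairs never meet.

Large competitions are sparse, but their games are often selected by the results. In the Swiss system, players meet opponents with the same or nearly the same score. Such a rule cancels from the likelihood ratio, so the statistic is computed as before. Its distribution, however, can change at leading order.

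We determine the change for schedules that pair each of $T$ rounds from the standings, breaking ties at random. We assume $T\to\infty$ and $T\le n^{1-\eta}$. The first three findings below hold at equal merits.

- **All schedules.** Asymptotically, $\Lambda_n/n$ lies between $I_1(2)/I_0(2)$ and $J_1(2)/J_0(2)$, and every value in this interval occurs. The limits $\Lambda_n/n\to1$ and $\Lambda_2\to\chi_1^2$ hold together if and only if the total final scores of the players' opponents are negligible in mean square.

- **Exact limits.** Suppose the opponent's score is on average $\rho$ times the player's own. Then $\Lambda_n/n\to\kappa(\rho)$ and, for fixed $r$, $\Lambda_r\to\{1+\rho\kappa(\rho)^2\}\chi^2_{r-1}$, with $\kappa(\rho)$ explicit. In the Swiss system, the usual test of equality of all merits rejects a true null with probability tending to one.

- **Calibration.** In the Swiss system with $T/\sqrt n\to\infty$, the statistic $\{\Lambda_n-\kappa(1)n\}/\sqrt n$ is asymptotically normal with an explicit variance, about $3.21$.

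- **Power.** In the same range, the Swiss system detects independent Gaussian merits at variance of order $n^{-1/4}/T$ and not below. Random pairing detects them at order $n^{-1/2}/T$. At the Swiss scale, the calibrated test has about $0.875$ times the squared noncentrality of the most powerful test.

The proofs face three obstacles. The comparison graph depends on the outcomes, so one cannot condition on it. A diagonal matrix does not approximate the inverse information in the direction of the scores. Finally, the maximum likelihood estimator (MLE) need not exist when $T$ is small.

We show that the comparison graph of every such schedule expands, and we use this to linearize a truncated MLE. The linear equations then reduce to an integral equation for the weight that the MLE gives to each round. The Bessel functions come from this equation.

### 1.1 Related work

For comparison graphs chosen independently of the outcomes, the MLE has been studied by Simons and Yao (1999), Han et al. (2020) and Gao et al. (2023). Han et al. (2026) and Yang and Ma (2026) treat general graphs. Pan et al. (2025) extend the tests of Yan et al. (2023) to directed networks. Chardon et al. (2026) study the logistic likelihood ratio under fixed and random designs.

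Sur et al. (2019) found a rescaled chi-square limit in logistic regression when the ratio of parameters to observations stays positive. Here that ratio is $2/T\to0$, and the rescaling is caused by the schedule.

The closest work is on comparative judgement. Bramley (2015) showed by simulation that adaptive pairing inflates reported reliability. Hamilton and Tawn (2024) documented and discussed the bias of Bradley–Terry estimates under Swiss pairing, and proposed a bootstrap correction. The qualitative effect is due to these authors. For a fixed set of items, Jayasinghe et al. (2026) prove a Bernstein–von Mises theorem under adaptive selection when every pair has positive limiting frequency. The mechanism also resembles the dynamic panel bias of Nickell (1981). We know of no earlier limit theorem for the likelihood ratio under these schedules as the number of players grows.

Sections 2 and 3 state the theorems for general schedules and for the Swiss system. Section 4 evaluates the constants, Section 5 discusses limitations, and Section 6 contains all proofs.

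## 2 Wilks-type theorems for standings-based schedules

Let $n$ be even and number the rounds $t=0,\dots,T-1$. Every player plays once per round. Given the past and the pairing, the games are independent and follow (1). Put $\varepsilon_i(t)=1$ if player $i$ wins in round $t$, and $\varepsilon_i(t)=-1$ otherwise. The score vector before round $t$ is $X(t)=\sum_{s<t}\varepsilon(s)$, and $X=X(T)$.

A schedule is **standings-based** if each round is paired in two steps.

1. A perfect matching $\pi_t$ of the positions $1,\dots,n$ is chosen. It may depend on the sorted score lists so far, on the earlier $\pi_s$, and on independent randomness.
2. The players are placed in these positions in order of score. Ties are broken uniformly at random, afresh in each round.

The *Swiss system* pairs positions $(1,2),(3,4),\dots$. *Fold pairing* uses $(1,n),(2,n-1),\dots$. *Random pairing* draws $\pi_t$ uniformly and independently. Rematches are allowed. Throughout, for a fixed $\eta\in(0,1)$,

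$$n\to\infty,\qquad T\to\infty,\qquad T\le n^{1-\eta}. \tag{A}$$

Let $M_t$ be the adjacency matrix of the games in round $t$, and let $A=\sum_tM_t$. For a game $e=(i,j)$, write $\nabla_ev=v_i-v_j$. In terms of $\theta=\beta/2$, the log-likelihood relative to equal merits is

$$\ell(\theta)=\langle X,\theta\rangle-\sum_e\log\cosh\nabla_e\theta. \tag{2}$$

Thus $\Lambda_r=2(\sup\ell-\sup_{\theta_1=\cdots=\theta_r}\ell)$, whether or not the suprema are attained.

Let $j(y)=\sum_{k\ge0}(-y)^k/(k!)^2$. This equals $J_0(2\sqrt y)$ for $y\ge0$ and $I_0(2\sqrt{-y})$ for $y\le0$, and it is positive on $[-1,1]$. For $|\rho|\le1$, define

$$\kappa(\rho)=-\frac{j'(\rho)}{j(\rho)},\qquad \nu(\rho)=1+\rho\,\kappa(\rho)^2. \tag{3}$$

Then $\kappa(-1)=I_1(2)/I_0(2)$, $\kappa(0)=1$ and $\kappa(1)=J_1(2)/J_0(2)$.

**Theorem 1.** *Assume (A) and equal merits. The following hold for every standings-based schedule.*

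*(a) $\kappa(-1)-o_p(1)\le\Lambda_n/n\le\kappa(1)+o_p(1)$.*

*(b) The limits $\Lambda_n/n\overset{p}{\to}1$ and $\Lambda_2\overset{L}{\to}\chi_1^2$ hold together if and only if*

$$\|AX\|^2=o_p(nT^3). \tag{4}$$

*In that case $\Lambda_r\overset{L}{\to}\chi^2_{r-1}$ for every fixed $r\ge2$.*

The entry $(AX)_i$ is the total final score of the opponents of player $i$, known in chess as the Buchholz score. So the quantity in (4) can be read from the results table.

We say that a schedule has **assortativity** $\rho\in[-1,1]$ if, at equal merits,

$$\max_{k<T}\Big\|\sum_{t\le k}(M_t-\rho I)X(t)\Big\|^2=o_p(nT^3). \tag{5}$$

**Theorem 2.** *Assume (A) and equal merits.*

*(a) For a standings-based schedule with assortativity $\rho$, and every fixed $r\ge2$,*

$$\Lambda_n/n\overset{p}{\to}\kappa(\rho),\qquad \Lambda_r\overset{L}{\to}\nu(\rho)\,\chi^2_{r-1}.$$

*(b) Swiss, fold and random pairing have assortativity $1$, $-1$ and $0$. Choosing independently in each round Swiss pairing with probability $(1+\rho)/2$, and fold pairing otherwise, gives assortativity $\rho$.*

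Since $\kappa$ is continuous, every point of the interval in Theorem 1(a) is a limit for some schedule.

Here is the heuristic behind the constants. Suppose $T\widehat\theta_i\approx\sum_tf(t/T)\varepsilon_i(t)$, and let $F(x)=\int_0^xf$. Given a player's score at time $t$, the earlier results are exchangeable. The opponent's mean estimate is therefore about $\rho F(t/T)X_i(t)/t$. The likelihood equation says that $T\widehat\theta_i$ is about $X_i$ plus the sum of the opponents' estimates. Matching coefficients gives

$$f(x)=1+\rho\int_x^1\frac{F(y)}y\,dy. \tag{6}$$

Since $(yj'(y))'=-j(y)$, a solution is $f_\rho(x)=j(\rho x)/j(\rho)$. It satisfies $xf'=-\rho F$ and $f(1)=1$. Integrating $(xf^2+\rho F^2)'=f^2$ and $(fF)'=f^2-\rho F^2/x$ gives the last two of the identities

$$F(1)=\kappa(\rho),\qquad\int_0^1f^2=\nu(\rho),\qquad\int_0^1\Big(f^2-\rho\frac{F^2}x\Big)dx=\kappa(\rho). \tag{7}$$

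In the Swiss system, a first-round result thus receives $1/J_0(2)\approx4.47$ times the weight of a last-round result.

**Remark 1.** Some restriction on the schedule is needed. Let $2^T$ divide $n$, and always pair players whose entire result sequences agree. Every game is then won by the player with the lexicographically larger final sequence. Hence $\Lambda_n=nT\log2$, and $\Lambda_n/n\to\infty$.

## 3 Wilks-type theorems for the Swiss system

In this section $\kappa=\kappa(1)$ and $f(x)=J_0(2\sqrt x)/J_0(2)$. For a function $g$ on $[0,1]$, put

$$V_g(x)=\int_0^xg^2-\frac1x\Big(\int_0^xg\Big)^2,\qquad V_g(0)=0.$$

Define the positive constants

$$\sigma^2=4\int_0^1f^2V_f\approx3.21,\qquad\gamma=\frac{\kappa^2-2\kappa-1}2\approx0.242. \tag{8}$$

**Theorem 3.** *Assume (A), equal merits and the Swiss system. Then*

$$\Lambda_n=\kappa n+\sigma\sqrt n\,Z_n+O_p\big(n/T+\sqrt T\log^3n\big),\qquad Z_n\overset{L}{\to}N(0,1).$$

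*In particular, if $T/\sqrt n\to\infty$, then $(\Lambda_n-\kappa n)/(\sigma\sqrt n)\overset{L}{\to}N(0,1)$.*

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. The *calibrated test* rejects when $\Lambda_n>\kappa n+z_\alpha\sigma\sqrt n$. To study its power, let $\mathbb P_\tau$ be the law of the tournament when the merits are independent $N(0,4\tau/T)$ variables.

**Theorem 4.** *Assume (A) and $T/\sqrt n\to\infty$. Let $0<h_n\to h\in[0,\infty)$, and consider testing equal merits against $\mathbb P_\tau$.*

*(a) In the Swiss system with $\tau=h_nn^{-1/4}$, the power of the most powerful level $\alpha$ test tends to $\Phi(h^2/\sqrt{48}-z_\alpha)$.*

*(b) In the same setting, the power of the calibrated test tends to $\Phi(\gamma h^2/\sigma-z_\alpha)$.*

*(c) Under random pairing with $\tau=h_nn^{-1/2}$, the power of the most powerful level $\alpha$ test tends to $\Phi(h/\sqrt2-z_\alpha)$.*

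Taking $h=0$ in (a) shows that no test has nontrivial power in the Swiss system when $\tau=o(n^{-1/4})$. The loss relative to (c) therefore comes from the design and cannot be repaired by choosing another statistic.

## 4 Numerical results

The table evaluates the limits in Theorem 2. The last two columns give the limiting rejection probability, at equal merits, of the ordinary chi-square test at nominal level $0.05$. The entries come from the formulas and are not simulated.

| Schedule | $\kappa(\rho)$ | $\nu(\rho)$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| Fold | 0.698 | 0.513 | 0.006 | 0.003 |
| Random | 1 | 1 | 0.050 | 0.050 |
| Swiss | 2.576 | 7.635 | 0.478 | 0.675 |

In Theorem 4, $\gamma/\sigma\approx0.135$ and $1/\sqrt{48}\approx0.144$. The ratio of the squared noncentralities is $48\gamma^2/\sigma^2\approx0.875$.

## 5 Discussion

For the global hypothesis, equal merits are the whole null, so Theorem 3 gives an asymptotically valid test when $T/\sqrt n\to\infty$. For fixed $r$, equal merits are one point of a composite null. Theorem 2 proves that the chi-square test is invalid in the Swiss system. It does not prove that dividing by $\nu(1)$ gives a valid test for all nuisance merits. The limit at unequal nuisance merits remains open.

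For $T=O(\sqrt n)$, Theorem 3 leaves a remainder of order $n/T$, so a normal approximation may need a finer centering. Our schedules also omit draws, colour constraints and bans on rematches.

## 6 Appendix

Unless stated otherwise, (A) holds, the merits are equal and the schedule is standings-based. The constants $c,C>0$ do not depend on $n$ or $T$. "With high probability" means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Put

$$A_k=\sum_{t\le k}M_t,\qquad L=TI-A,\qquad D=\sqrt T\log^3n,\qquad\zeta=n/T+D.$$

Then $v^\top Lv=\sum_e(\nabla_ev)^2$, $D=o(\sqrt n)$ and $\zeta=o(n)$. Given the past and $M_t$, the vector $\varepsilon(t)$ has mean zero and covariance $I-M_t\preceq2I$.

Let $n_t(x)$ be the number of players with $X_i(t)=x$. Let $P_t$ be the orthogonal projection that averages a vector within these score groups, so that $P_0$ projects onto constants. Let $\mathcal G_t$ be generated by $\pi_t$ and the earlier rounds, and set

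$$\bar M_t=\mathbb E(M_t\mid\mathcal G_t),\qquad\Xi=\sum_t(M_t-\bar M_t).$$

The law of the tournament is invariant under relabelling the players. For nonnegative exchangeable $y_i$, the bound $\sum_iy_i=O_p(n)$ implies $y_1=O_p(1)$, and likewise for $o_p$. We refer to this as *exchangeability*.

We use the martingale central limit theorem in the following form [Hall and Heyde (1980), Section 3.2]. Suppose the conditional variances of a martingale difference array sum to $s^2+o_p(1)$, with $s^2$ constant, and the fourth moments sum to $o(1)$. Then its sum converges to $N(0,s^2)$.

### 6.1 Proof outline of Theorems 1–4

Lemmas 1–3 show that early and late score groups are far from aligned, which makes the comparison graph expand. Lemmas 4 and 5 use expansion to express the likelihood ratios through an approximate solution of $Lu=X$. Lemma 6 allows us to solve this equation with weighted scores. The theorems then follow from (6) and the martingale central limit theorem.

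### 6.2 Score paths and expansion

The product bound below is an adaptive version of the inequality of Finner (1992).

**Lemma 1.** *Each path $\omega_i=(\varepsilon_i(t))_{t<T}$ is uniform on $\{\pm1\}^T$. For any function $g$, nonnegative in the second inequality,*

$$\operatorname{Var}\sum_ig(\omega_i)\le2n\operatorname{Var}g(\omega_1),\qquad\mathbb E\prod_ig(\omega_i)\le\{\mathbb Eg(\omega_1)^2\}^{n/2}.$$

*Proof.* Each result is a fair sign given the past. Let $g_t$ be the conditional mean of $g$ given the first $t$ signs. Then $g_{t+1}(\omega_i)-g_t(\omega_i)=a_{it}\varepsilon_i(t)$ with $a_{it}$ predictable. A game $(i,j)$ contributes conditional variance $(a_{it}-a_{jt})^2\le2a_{it}^2+2a_{jt}^2$, which proves the first inequality. The Cauchy–Schwarz inequality within each game shows that $\prod_i\{(g^2)_t(\omega_i)\}^{1/2}$ is a supermartingale, which proves the second. ∎

Let $p_t(x)=\mathbb P(X_1(t)=x)$. Call $x$ *admissible* at time $t$ if $p_t(x)\ge n^{-13}$, and *thick* if $np_t(x)\ge\log^2n$. Admissible scores satisfy $|x|\le C\sqrt{T\log n}$. Lemma 1 gives $\mathbb Ee^{-an_t(x)}\le e^{-np_t(x)(a-a^2)}$ for $a>0$.

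Union bounds now give an event $\Omega$ of probability $1-O(n^{-10})$ with two properties, at all times $t\le T$. Every occupied score is admissible, and $n_t(x)\ge0.99\,np_t(x)$ for thick $x$. In particular, on $\Omega$,

$$n_t(x)\ge np_t(x)/\log^2n\quad\text{for every occupied }x. \tag{9}$$

**Lemma 2.** *Put $\Gamma_t(v)=\|P_tv\|^2+2\sum_iv_i^2/n_t(X_i(t))$.*

*(a) $\bar M_t\preceq P_t$ and $\mathbb E\|\bar M_t\|_{\rm F}^2\le CD$. Both $\|\bar M_tv\|^2$ and $|v^\top\bar M_tv|$ are at most $\Gamma_t(v)$.*

*(b) Suppose $v_i=g(\omega_i)$, where $|g|\le C$, $\mathbb E(v_1\mid X_1(t))=0$ and $\mathbb E(v_1^2\mid X_1(t))\le C/T$. Then $\mathbb E\Gamma_t(v)\le CD/T$.*

*(c) Let $v,v'$ be $\mathcal G_t$-measurable and supported on a set of $k$ players. Given $\mathcal G_t$, the variable $v^\top(M_t-\bar M_t)v'$ is sub-Gaussian with variance proxy $Ck\|v\|_\infty^2\|v'\|_\infty^2$.*

*Proof.* (a) The matrix $\bar M_t$ is a symmetric contraction with zero diagonal. Its other entries depend only on the two score groups, so it commutes with $P_t$. On zero-sum vectors supported in group $x$, it acts as a scalar $-a_x$ with $0\le a_x\le1/(n_t(x)-1)\le2/n_t(x)$. This gives the order relation and the bounds by $\Gamma_t$. It also shows that $\|\bar M_t\|_{\rm F}^2$ is at most twice the number of groups, which is $O(\sqrt{T\log n})$ on $\Omega$.

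(b) Write $v_{ix}=v_i1\{X_i(t)=x\}$. On $\Omega$,

$$\Gamma_t(v)\le\sum_{x\text{ admissible}}\frac{\log^2n}{np_t(x)}\Big\{\Big(\sum_iv_{ix}\Big)^2+2\sum_iv_{ix}^2\Big\}.$$

By Lemma 1, the braces have expectation at most $Cnp_t(x)/T$. Off $\Omega$, use $\Gamma_t(v)\le Cn$.

(c) Reveal the positions of the $k$ players one at a time. Two choices for the next position can be coupled by swapping two players, which changes the opponents of at most four players. The martingale increments are therefore at most $8\|v\|_\infty\|v'\|_\infty$, and Hoeffding's lemma applies. ∎

**Lemma 3.** *With high probability, $|v^\top\Xi v|\le Cn\sqrt T\|v\|_\infty^2$ for all $v$, and*

$$1_S^\top L1_S\ge cT|S|\qquad\text{whenever }nT^{-10}\le|S|\le n/2. \tag{10}$$

*Proof.* Sum Lemma 2(c) over rounds. A union bound over the $4^n$ pairs of sign vectors gives the first claim. A union bound over sets gives, with high probability,

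$$|1_S^\top\Xi1_S|\le C|S|\sqrt{T\log(en/|S|)}\quad\text{for all nonempty }S.$$

The right side is $o(T|S|)$ in the range of (10). Since $\bar M_t\preceq P_t$, it remains to prove that, with high probability,

$$\sum_t(I-P_t)\succeq cT(I-P_0). \tag{11}$$

We need an empirical version of the maximal correlation bound for partial sums [Dembo et al. (2001)]. Let $q=100/\eta$, $1\le s\le\delta T$ and $t\ge T/2$, with $\delta$ chosen below. Let $p(x,y)$ be the joint law of $(X_1(s),X_1(t))$, and let $R(x,y)=p(x,y)/\{p_s(x)p_t(y)\}$.

The normalized elementary symmetric polynomials $H_{t,k}$ in the first $t$ signs form an orthonormal basis for the functions of $X_1(t)$. Counting common monomials gives

$$R(x,y)=\sum_{k=0}^s\Big\{\binom sk\Big/\binom tk\Big\}^{1/2}H_{s,k}(x)H_{t,k}(y).$$

A polynomial of degree $k$ in independent signs has $L^q$ norm at most $(q-1)^{k/2}$ times its $L^2$ norm [Bonami (1970)]. Thus, for a small constant $\delta=\delta(\eta)$,

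$$\|R-1\|_{L^q(p_s\otimes p_t)}\le\sum_{k\ge1}(q\sqrt{2\delta})^k\le0.1.$$

It follows that $R\le2n^{26/q}\le2n^{\eta/3}$ on admissible pairs.

Let $n(x,y)$ count the players with scores $x$ and $y$ at the two times. Summing over occupied scores,

$$1+\|P_sP_t-P_0\|_{\rm F}^2=\sum_{x,y}\frac{n(x,y)^2}{n_s(x)n_t(y)}. \tag{12}$$

We bound this sum on $\Omega$ with $n(x,y)$ replaced first by its mean and then by its deviation from the mean.

For the mean $np(x,y)$, pairs of thick scores contribute at most $1.01/0.99^2$. The other pairs have product probability at most $2(T+1)\log^2n/n$. By (9) and the $L^4$ bound on $R$, they contribute at most $C\log^5n\sqrt{T/n}=o(1)$.

For the deviation, Lemma 1 and (9) bound the expectation of the sum on $\Omega$ by

$$\frac{2\log^4n}n\sum_{x,y\text{ admissible}}R(x,y)\le CTn^{\eta/3-1}\log^5n=o(1).$$

By the triangle inequality, (12) is at most $5/4$ with probability tending to one, uniformly in $s,t$. On this event $\|P_sP_t-P_0\|\le1/2$. Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$, so

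$$(I-P_s)+(I-P_t)\succeq\tfrac12(I-P_0).$$

By Markov's inequality, with high probability this holds for at least half of the disjoint pairs $(s,T-1-s)$ with $1\le s\le\delta T$. This proves (11). ∎

Let $\Omega_1$ be the event (10). We record two consequences of Lemma 3. First, on $\Omega_1$, every vector $v$ with median zero satisfies

$$\|v\|^2\le\frac CT\,v^\top Lv+CnT^{-10}\|v\|_\infty^2. \tag{13}$$

This is Cheeger's argument. Integrating (10) over the level sets of $v_+^2$ gives

$$\|v_+\|^2\le\frac1{cT}\sum_e|\nabla_e(v_+^2)|+nT^{-10}\|v\|_\infty^2.$$

The sum is at most $(2Tv^\top Lv)^{1/2}\|v_+\|$. Rearranging, and treating $v_-$ in the same way, proves (13).

Second, for any random vector $v$,

$$\|v\|_6^6=O_p(nT^{-3})\quad\Longrightarrow\quad v^\top\Xi v=o_p(n). \tag{14}$$

Indeed, let $v'$ be $v$ clipped at $\pm T^{-3/8}$. Lemma 3 gives $v'^\top\Xi v'=O_p(nT^{-1/4})$. Also $\|v-v'\|^2\le T^{3/2}\|v\|_6^6$, $\|v\|^2=O_p(n/T)$ and $\|\Xi\|\le2T$. So clipping changes the quadratic form by $O_p(nT^{-1/4})$.

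### 6.3 Linearizing the likelihood

Let $\theta_\lambda$ maximize $\ell(\theta)-\lambda\|\theta\|^2/2$. Because $\ell$ is bounded above, $\ell(\theta_\lambda)\to\sup\ell$ and $\lambda\|\theta_\lambda\|^2\to0$ as $\lambda\downarrow0$. The gradient of $\ell$ at $\theta_\lambda$ is $\lambda\theta_\lambda$. It tends to zero, as does its inner product with $\theta_\lambda$.

Below, this gradient is paired only with $\theta_\lambda$, with bounded vectors, and with a near-maximizer of the null likelihood that can be chosen before $\lambda$. For each $n$ there are finitely many possible data sets. We may therefore fix $\lambda$ so small that treating $\theta_\lambda$ as an exact maximizer causes errors $O(n^{-10})$, which we suppress.

Let $\widehat\theta$ be $\theta_\lambda$ shifted to have median zero. Let $u$ be $\widehat\theta$ clipped to $[-1,1]$, and put $Q(v)=2\langle X,v\rangle-v^\top Lv$.

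**Lemma 4.** *(a) On $\Omega_1$, $\|u\|_6^6\le C\|X/T\|_6^6+CnT^{-10}$. Moreover, $\|u\|_6^6=O_p(nT^{-3})$ and $\|X-Lu\|^2=O_p(n/T)$.*

*(b) $\Lambda_n=\langle X,u\rangle+O_p(n/T)=Q(u)+O_p(n/T)$.*

*(c) Let $b$ be a random vector with $\|b\|_\infty\le C$ and $\|b\|^2=O_p(n/T)$. Let $y$ be $u-b$ shifted to have median zero. Then*

$$\Lambda_n=Q(b)+y^\top Ly+O_p(n/T),$$

$$T\|y\|^2+y^\top Ly\le\frac CT\|X-Lb\|^2+O_p(n/T^2).$$

*Proof.* (a) The likelihood equations read

$$\sum_e\tanh(\nabla_e\widehat\theta)\nabla_ev=\langle X,v\rangle. \tag{15}$$

Take $v=u^5$, coordinatewise. We have $|\tanh\nabla_e\widehat\theta|\ge c|\nabla_eu|$, with agreeing signs. Also $(a-a')(a^5-a'^5)\ge\frac59(a^3-a'^3)^2$ by Cauchy–Schwarz. Hence $(u^3)^\top Lu^3\le C\|X\|_6\|u\|_6^5$. Applying (13) to $u^3$, and then Young's inequality, proves the first bound. The second follows from $\mathbb EX_i^6\le CT^3$.

For every game $e=(i,j)$,

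$$|\tanh\nabla_e\widehat\theta-\nabla_eu|\le C(|u_i|^3+|u_j|^3).$$

This follows from Taylor's theorem if neither coordinate is clipped, and from boundedness of the left side otherwise. Summing over the $T$ matchings gives $\|X-Lu\|\le CT\|u\|_6^3$.

(b) Taking $v=\widehat\theta$ in (15) gives $\Lambda_n=\sum_eH(\nabla_e\widehat\theta)$, where $H(z)=2z\tanh z-2\log\cosh z$. This function is bounded and equals $z^2+O(z^4)$. The same two cases show that

$$|\Lambda_n-u^\top Lu|\le CT\|u\|_4^4=O_p(n/T).$$

Finally, $\langle X-Lu,u\rangle=O_p(n/T)$ by (a).

(c) The first claim follows from $Q(u)-Q(b)=y^\top Ly+2\langle X-Lu,u-b\rangle$. For the second, combine (13) with $y^\top Ly\le\|y\|(\|X-Lb\|+\|X-Lu\|)$. ∎

We also need to bound the number of rematches. Martingale orthogonality gives $\mathbb E\|\Xi\|_{\rm F}^2\le nT$. With Lemma 2(a),

$$\mathbb E\|A\|_{\rm F}^2\le CT^2\zeta. \tag{16}$$

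By exchangeability, $\max_jA_{ij}=o_p(T)$ for each fixed $i$.

**Lemma 5.** *For fixed $r$, $\Lambda_r=T\sum_{i\le r}(u_i-\bar u_r)^2+o_p(1)$, where $\bar u_r=r^{-1}\sum_{i\le r}u_i$.*

*Proof.* By exchangeability, $m:=\max_{i\le r}|u_i|=O_p(T^{-1/2})$. In particular, with high probability $u_i=\widehat\theta_i$ for $i\le r$. By (15),

$$2\{\ell(\widehat\theta)-\ell(\widehat\theta+v)\}=\sum_e\psi_e(\nabla_ev),$$

where $\psi_e(0)=\psi_e'(0)=0$ and $\psi_e''(z)=2\operatorname{sech}^2(\nabla_e\widehat\theta+z)$.

For the upper bound, take $v_i=\bar u_r-u_i$ for $i\le r$ and $v_i=0$ otherwise. Since $\psi_e(z)\le z^2$,

$$\Lambda_r\le v^\top Lv=T\|v\|^2+o_p(1).$$

In particular, $\Lambda_r=O_p(1)$.

For the lower bound, we first extract an expanding subgraph by the usual pruning argument. Start from $U=U_0=\{i:|u_i|>T^{-1/4}\}$, which has size $o_p(n)$. Let $c$ be the constant in (10). As long as some nonempty $S\subset U^c$ with $|S|\le|U^c|/2$ has fewer than $cT|S|/4$ games against $U^c\setminus S$, add such a set to $U$. Choose it uniformly, to preserve exchangeability. At every stage,

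$$1_U^\top L1_U\le T|U_0|+cT|U|/4.$$

If $|U|\le n/10$ before a step, then $|U|\le0.55n$ after it. On $\Omega_1$, either $|U|<nT^{-10}$ or $1_U^\top L1_U\ge cT|U|/2$. By induction, with high probability $|U|\le\max(nT^{-10},4|U_0|/c)=o_p(n)$ throughout.

Let $K$ be the final complement of $U$. In the graph induced on $K$, all sets of size at most $|K|/2$ expand. So (13) holds on this graph without its last term. By exchangeability, players $1,\dots,r$ belong to $K$ with high probability, and each plays $o_p(T)$ games against $U$.

Now let $\widehat\theta+v$ be a near-maximizer under the null, shifted so that $v_i=-u_i$ for $i\le r$. Clip $v$ to $[-m,m]$. This leaves these $r$ coordinates unchanged and increases no term $\psi_e(\nabla_ev)$. On games inside $K$, both $\nabla_e\widehat\theta$ and $\nabla_ev$ are uniformly $o_p(1)$. Hence

$$\Lambda_r\ge\{1-o_p(1)\}\sum_{e\subset K}(\nabla_ev)^2.$$

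The sum is therefore $O_p(1)$. If $a$ is a median of $v$ on $K$, then $\sum_{j\in K}(v_j-a)^2=O_p(1/T)$. Consequently $\sum_{j\in K}A_{ij}(v_j-a)^2=o_p(1)$ for $i\le r$.

Keep only the games between $\{1,\dots,r\}$ and the rest of $K$. Each of these $r$ players has $T-o_p(T)$ such games, so

$$\Lambda_r\ge T\sum_{i\le r}(u_i+a)^2-o_p(1)\ge T\sum_{i\le r}(u_i-\bar u_r)^2-o_p(1).\qquad∎$$

### 6.4 Weighted scores

For a fixed smooth function $f$ on $[0,1]$, put $c_s=f(s/T)/T$ and

$$b(t)=\sum_{s<t}c_s\varepsilon(s),\qquad b=b(T),\qquad m_t=\frac1t\sum_{s<t}c_s,\qquad m_0=0,$$

$$v_t=b(t)-m_tX(t),\qquad w_t=b-m_tX(t).$$

The coordinates of $b$, $v_t$, $w_t$ and $X(t)/T$ are bounded and sub-Gaussian with variance proxy $C/T$. The maximum norms of these vectors therefore have $k$th moments $O\{(\log n/T)^{k/2}\}$.

Given $X_i(t)$, the first $t$ signs of player $i$ are exchangeable and the later ones are independent and fair. The coefficients of $v_t$ sum to zero. So its $i$th coordinate has conditional mean zero and conditional second moment at most $2\sum_{s<t}(c_s-m_t)^2\le C/T$. Thus Lemma 2(b) applies to both $v_t$ and $w_t$.

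**Lemma 6.** *(a) $\mathbb E\|\sum_tM_tw_t\|^2\le CT\zeta$.*

*(b) $\sum_tw_t^\top M_tw_t=O_p(\zeta)$.*

*(c) $\mathbb E\,|\,Tn^{-1}v_t^\top(I-M_t)v_t-V_f(t/T)|\to0$, uniformly in $t$.*

*Proof.* (a) Set $M_T=0$, and for $k\le T$ define

$$z_k=\sum_{t\le k}M_t\{b(k)-m_tX(t)\}=\sum_{t\le k}M_tv_t+\sum_{s<k}c_sA_s\varepsilon(s).$$

The martingale $\sum(M_t-\bar M_t)v_t$ has second moment at most $Cn$. By Lemma 2, $\sum\bar M_tv_t$ has second moment at most $CTD$. The last sum in the display is a martingale with second moment at most $2\sum_sc_s^2\mathbb E\|A\|_{\rm F}^2\le CT\zeta$. Hence $\mathbb E\|z_k\|^2\le CT\zeta$, and $k=T$ gives (a).

(b) Adding the rounds one at a time gives

$$\sum_tw_t^\top M_tw_t=\sum_tv_t^\top M_tv_t+2\sum_sc_s\langle z_s,\varepsilon(s)\rangle+\sum_sc_s^2\varepsilon(s)^\top A_s\varepsilon(s).$$

By Lemma 2,

$$\mathbb E|v_t^\top\bar M_tv_t|\le\frac{CD}T,\qquad\mathbb E\{v_t^\top(M_t-\bar M_t)v_t\}^2\le\frac{Cn\log^2n}{T^2}. \tag{17}$$

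So the first sum is $O_p(D+\sqrt{n/T}\log n)=O_p(\zeta)$. The second is a martingale, because $z_s$ is known before the results of round $s$. Its variance is $O(\zeta)$.

In the third sum, the quadratic form has conditional mean $-\operatorname{tr}(A_sM_s)$ and conditional variance at most $C\|A\|_{\rm F}^2$. These traces are nonnegative and sum to at most $\|A\|_{\rm F}^2$. By (16), the third sum is $O_p(\zeta)$.

(c) We have $T\mathbb E\|v_t\|^2/n=V_f(t/T)+O(1/T)$. By Lemma 1, the variance of $T\|v_t\|^2/n$ is $O(1/n)$. The remaining term is negligible by (17). ∎

Now take $f=f_\rho$, and write $b^\rho$ for $b$. Since $Tm_t=F(t/T)/(t/T)+O(1/T)$ for $t\ge1$, comparing coefficients with (6) gives

$$Tb^\rho=X+\rho\sum_tm_tX(t)+d,\qquad\mathbb E\|d\|^2\le Cn/T. \tag{18}$$

Here $d$ is a combination of the $\varepsilon(s)$ with coefficients $O(1/T)$. It follows that

$$X-Lb^\rho=\sum_tm_t(M_t-\rho I)X(t)+\sum_tM_tw_t-d. \tag{19}$$

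Lemma 1 and (7) also give

$$\langle X,b^\rho\rangle=n\kappa(\rho)+o_p(n). \tag{20}$$

### 6.5 Proofs for Theorems 1 and 2

*Proof of Theorem 2.* (a) The sequence $m_t$ has supremum and total variation $O(1/T)$. Summation by parts, (5), (19) and Lemma 6(a) give

$$\|X-Lb^\rho\|^2=o_p(nT). \tag{21}$$

The rest of the proof of (a) uses only (21). By Lemma 4(c), $T\|u-b^\rho-a\mathbf1\|^2=o_p(n)$, where $a$ is the median of $u-b^\rho$. Since $X\perp\mathbf1$, Lemma 4(b) and (20) give $\Lambda_n/n\to\kappa(\rho)$.

By exchangeability, we may replace $u$ by $b^\rho$ in Lemma 5. Each $\sqrt Tb_i^\rho$ is a martingale with increments $O(T^{-1/2})$ and quadratic variation tending to $\int f_\rho^2=\nu(\rho)$. The cross-variation for players $i\ne j$ is at most $CA_{ij}/T=o_p(1)$ in absolute value. Hence $\sqrt T(b_i^\rho)_{i\le r}$ converges to $N(0,\nu(\rho)I_r)$, which proves (a).

(b) In the Swiss system, the games occupy non-overlapping intervals of the sorted scores. Therefore

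$$\sum_{e\text{ in round }t}|\nabla_eX(t)|\le2\|X(t)\|_\infty. \tag{22}$$

This implies (5) with $\rho=1$.

For fold pairing, $n^{-1}\|(I+M_t)X(t)\|_1$ is the Wasserstein-1 distance between the empirical score distribution and its reflection. Let $G$ be the distribution function of the symmetric variable $X_1(t)$. By Lemma 1, the expected distance is at most

$$2\int\{2G(1-G)/n\}^{1/2}\le C\sqrt{T/n}.$$

Hölder's inequality and $\mathbb EX_i(t)^4\le3T^2$ then give $\mathbb E\|(I+M_t)X(t)\|^2=o(nT)$ uniformly in $t$. This implies (5) with $\rho=-1$.

For random pairing, $M_tX(t)+X(t)/(n-1)$ is a martingale difference with second moment $O(nT)$. Doob's inequality gives (5) with $\rho=0$.

For the mixture, let $\rho_t=\pm1$ record the choice in round $t$. The preceding bounds control $(M_t-\rho_tI)X(t)$, and Doob's inequality controls the partial sums of $(\rho_t-\rho)X(t)$. ∎

*Proof of Theorem 1.* (a) Put $L_\rho=\sum_t(I-\rho P_t)\succeq0$. By (18), $L_\rho b^\rho-X=d-\rho\sum_tP_tw_t$. Lemma 2(b) therefore gives

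$$\|L_\rho b^\rho-X\|^2=o_p(nT). \tag{23}$$

By (14) and $\bar M_t\preceq P_t$, we have $u^\top Lu\ge u^\top L_1u-o_p(n)$. With $b=b^1$, Lemma 4(b) and (23) yield

$$\Lambda_n\le2b^\top L_1u-u^\top L_1u+o_p(n)\le b^\top L_1b+o_p(n)=n\kappa(1)+o_p(n).$$

For the lower bound, take $b=b^\rho$ with $\rho=-1$. On $\Omega$, Lemma 2(a) gives

$$-b^\top\bar M_tb\le\|P_tb\|^2+C\|b\|_\infty^2\sqrt{T\log n}.$$

Summing over $t$ and using (14) and (23), we obtain

$$b^\top Lb\le b^\top L_{-1}b+o_p(n)=\langle X,b\rangle+o_p(n).$$

By Lemma 4(c), $\Lambda_n\ge Q(b)-o_p(n)\ge n\kappa(-1)-o_p(n)$.

(b) We have $b^0=X/T$ and $X-Lb^0=AX/T$. Thus (4) is exactly (21) with $\rho=0$, which proves sufficiency.

Conversely, suppose both limits hold. By Lemma 5, $T(u_1-u_2)^2/2$ converges to $\chi^2_1$. The event $\Omega_1$ is invariant under relabelling, so Lemma 4(a) gives $\mathbb E(T^3u_1^6;\Omega_1)\le C$. Let $u^\circ=(I-P_0)u$. Uniform integrability and exchangeability give

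$$\mathbb E\Big(\frac{T\|u^\circ\|^2}{n-1};\Omega_1\Big)=\mathbb E\Big(\frac{T(u_1-u_2)^2}2;\Omega_1\Big)\to1.$$

Similarly, Lemma 4(b) gives $\mathbb E(\langle X,u^\circ\rangle/n;\Omega_1)\to1$. Since $\mathbb E\|X\|^2=nT$, expanding the square shows that $T\|u^\circ-X/T\|^2=o_p(n)$. Finally,

$$AX/T=(X-Lu)+L(u^\circ-X/T),$$

and $\|L\|\le2T$. This proves (4). ∎

### 6.6 Proofs for Theorems 3 and 4

*Proof of Theorem 3.* Take $b=b^1$. By (19), (22) and Lemma 6(a), $\|X-Lb\|^2=O_p(T\zeta)$. Lemma 4(c) gives $\Lambda_n=Q(b)+O_p(\zeta)$. Next,

$$b^\top(I-M_t)b-w_t^\top(I-M_t)w_t=m_t\langle(I-M_t)X(t),\,b+w_t\rangle.$$

By (22), the right side has expected absolute value $O(\log n/T)$. Lemma 6(b) therefore gives $b^\top Lb=\sum_t\|w_t\|^2+O_p(\zeta)$. Expanding $\|w_t\|^2$ and using (18), we find

$$\Lambda_n=T\|b\|^2-\sum_tm_t^2\|X(t)\|^2+O_p(\zeta). \tag{24}$$

By (22), the martingale difference $\langle X(s),\varepsilon(s)\rangle$ has variance $O(T\log n)$. Since $\|X(t)\|^2=nt+2\sum_{s<t}\langle X(s),\varepsilon(s)\rangle$, we get

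$$\sum_tm_t^2\|X(t)\|^2=n\int_0^1\frac{F^2}x\,dx+O_p(n/T+\sqrt{\log n}).$$

Expanding $\|b\|^2$ in the same way, with $b(t)=v_t+m_tX(t)$, gives

$$T\|b\|^2=n\int_0^1f^2+N+O_p(n/T+\sqrt{\log n}),\qquad N=2\sum_tf(t/T)\langle v_t,\varepsilon(t)\rangle.$$

By (7) and (24), $\Lambda_n=\kappa n+N+O_p(\zeta)$.

Reveal the games one at a time. Then $N$ is a martingale whose conditional variances sum to $n\sigma^2+o_p(n)$, by Lemma 6(c). The fourth moments of its increments sum to $O(n/T)$. Thus $Z_n=N/(\sigma\sqrt n)$ converges to $N(0,1)$. ∎

*Proof of Theorem 4.* Put $\xi=\tau/T$, the prior variance of $\theta_i$. Reveal the games one at a time, and let $\varepsilon_e$ be the result for the first player of $e$. The scheduling rule is the same under both laws, so

$$\frac{d\mathbb P_\tau}{d\mathbb P_0}=\prod_e(1+\varepsilon_e\mu_e), \tag{25}$$

where $\mu_e$ is the posterior mean of $\tanh\nabla_e\theta$ just before game $e$. All stochastic orders below refer to $\mathbb P_0$.

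**Step 1: the posterior mean.** Let $Y$ and $L'$ be the score vector and Laplacian of the games already played. The posterior is the prior $N(0,\xi I)$ times a log-concave function. Its centered absolute moments of order at least one, in any direction, are at most those of the prior [Brascamp and Lieb (1976), Theorem 5.1]. If $\bar\theta$ is its mean, then for every pair $e$,

$$\mathbb E_{\rm post}\tanh\nabla_e\theta=\nabla_e\bar\theta+O(\xi^{3/2}+\|\bar\theta\|_\infty^3).$$

Integration by parts gives

$$\bar\theta_i=\xi\Big\{Y_i-\sum_{\text{past games }(i,j)}\mathbb E_{\rm post}\tanh(\theta_i-\theta_j)\Big\}.$$

Hence $\|\bar\theta\|_\infty\le2\tau$ and, coordinatewise,

$$\bar\theta=\xi Y-\xi L'\bar\theta+O\{\tau(\xi^{3/2}+\|\bar\theta\|_\infty^3)\}.$$

The matrix $\xi L'$ has $\ell_\infty$ operator norm at most $2\tau\to0$. On $\Omega$, it follows that $\|\bar\theta\|_\infty\le C\tau\sqrt{\log n/T}=o(\sqrt\xi)$. Substituting once more gives

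$$\mu_e=\xi\nabla_eY-\xi^2\nabla_e(L'Y)+O\big(\tau^3\sqrt{\log n/T}+\xi^{3/2}\big). \tag{26}$$

Since $\tau=O(n^{-1/4})$ and $T/\sqrt n\to\infty$, the error is $o\{(nT)^{-1/2}\}$ uniformly in $e$.

Call a predictable array $(a_e)$ *negligible* if $\sum_ea_e^2=o_p(1)$. Stopping the martingale shows that then $\sum_e\varepsilon_ea_e=o_p(1)$. The error in (26) is negligible.

**Step 2: the Swiss system.** Let $e$ be in round $t$. Each of its players $i$ has $Y_i=X_i(t)$ and

$$(L'Y)_i=tX_i(t)-(A_{t-1}X(t))_i+O(T).$$

The last term makes a negligible contribution to (26). By (22), so does any term $O(\xi)\nabla_eX(t)$, since its squares sum to $O_p(\tau^2\log n)$. Moreover,

$$A_{t-1}X(t)-\sum_{k<t}X(k)=\sum_{k<t}(M_k-I)X(k)+\sum_{k<t}A_k\varepsilon(k).$$

By (16) and (22), this vector has second moment $O(T^3\zeta)$. Its contribution is negligible because $\xi^4T^4\zeta=O(\zeta/n)$.

Let $\tilde v_t$ be the vector $v_t$ of Section 6.4 for $\tilde f(x)=-x$. Then

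$$\sum_{k<t}X(k)=\tfrac12(t-1)X(t)+T^2\tilde v_t.$$

So $\mu_e=\tau^2\nabla_e\tilde v_t$ up to a negligible array. In particular, $\max_e|\mu_e|=o_p(1)$. Since $V_{\tilde f}(x)=x^3/12$, Lemma 6(c) gives $\sum_e\mu_e^2\to h^4/48$. Expanding the logarithm in (25),

$$\log\frac{d\mathbb P_\tau}{d\mathbb P_0}=h^2\frac{\tilde N}{\sqrt n}-\frac{h^4}{96}+o_p(1),\qquad\tilde N=\sum_t\langle\tilde v_t,\varepsilon(t)\rangle. \tag{27}$$

Apply Lemma 6(c) also to $f\pm\tilde f$. By polarization and the martingale central limit theorem, $(N,\tilde N)/\sqrt n$ is asymptotically centered normal. Its variances are $\sigma^2$ and $1/48$, and its covariance is

$$2\int_0^1f(x)\int_0^xf(y)\Big(\frac x2-y\Big)dy\,dx.$$

Because $xf'=-F$, the inner integral equals $F-xf-xF/2$. The whole expression therefore equals

$$\Big[\tfrac32F^2-\tfrac12x^2f^2-xF^2-xfF\Big]_0^1=\gamma.$$

Le Cam's third lemma [van der Vaart (1998), Example 6.7] says that the mean under the alternative shifts by the limiting covariance with the log-likelihood ratio. Applied to (27), with the Neyman–Pearson lemma, it gives (a). Applied to $N$, it shows that $(\Lambda_n-\kappa n)/\sqrt n$ converges to $N(\gamma h^2,\sigma^2)$ under $\mathbb P_\tau$. This gives (b).

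**Step 3: random pairing.** Now $\tau=h_nn^{-1/2}$, so the second term of (26) is also negligible. Thus $\mu_e=\xi\nabla_eX(t)$ up to a negligible array.

Given the earlier rounds, $X(t)^\top M_tX(t)$ has mean $-\|X(t)\|^2/(n-1)$. Its conditional variance is at most $Cn\|X(t)\|_\infty^4$, by the proof of Lemma 2(c) with all players in one group. Together with Lemma 1, this gives

$$\sum_e\mu_e^2=\xi^2\sum_tnt+o_p(1)=\frac{h^2}2+o_p(1).$$

The fourth moments of $\xi\nabla_eX(t)$ sum to $O(n\tau^4/T)=o(1)$. Hence the logarithm of (25) converges to $N(-h^2/4,h^2/2)$, and (c) follows as (a) did. ∎
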